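\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1 \rangle}

\title{How Many Actuators Can a Network Lose?\\ An Exact Count for Oscillator Rings of Generic Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who takes over some actuators of an oscillator network can drive it at resonance, and the healthy nodes must then absorb the injected energy through their couplings. We ask how many actuators can be lost in this way, wherever they are located, if the state is to remain ultimately bounded. We consider undamped linear oscillators with symmetric couplings and one actuator of unit amplitude per node. For a uniform ring of $N \geq 3$ oscillators and all but finitely many positive values of the on-site stiffness, we prove that any $f$ actuators can be lost if and only if $f < \delta(N) N$, where $\delta(N) \in [1/4, 1/3]$ is an explicit function of the divisors of $N$. For prime $N$ this condition is $N \geq 3f+1$, the bound familiar from Byzantine agreement. It is achieved by a local feedback with no knowledge of the attack. No rotation-invariant coupling does better, and uniform all-to-all coupling does not tolerate a single loss. The main step is a sharp inequality for sums with independent random phases, which shows that mixing frequencies does not lower the number of actuators an attacker needs on such a ring.
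\end{abstract}

\section{Introduction}

Flexible structures and electrical grids are networks of lightly damped oscillators, in which a small force at the right frequency builds up a large motion. They are therefore sensitive to a \emph{loss of control authority}, the malfunction in which some actuators stop obeying the controller but keep their full strength \cite{BO22, BO23}.

Bouvier, Nandanoori and Ornik \cite{BNO} studied this malfunction in linear networks with inputs of bounded amplitude. They gather the malfunctioning nodes into one given subsystem. When this subsystem cannot cancel its own undesirable inputs, they bound the network state assuming that the subsystem is Hurwitz and weakly coupled. They contrast their approach with the topological theory of resilient networks, which simplifies the node dynamics but counts faults. For instance, agreement among $N$ processors survives any $f$ Byzantine faults exactly when $N \geq 3f+1$ and the graph has connectivity at least $2f+1$ \cite{PSL, Dolev}. This contrast suggests a question that \cite{BNO} does not raise: \emph{is there a fault count of the same kind for the loss of control authority?}

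The existing counts concern other situations. Robust actuator selection \cite{Pequito, BJ} preserves controllability when $f$ actuators are removed and the others are unconstrained. For driftless systems with inputs of bounded energy, withstanding one rogue actuator in dimension $n$ requires $2n+1$ actuators \cite{BO22}. The conditions of \cite{BO23} rely on cancelling the undesirable input at every instant. With one actuator per node, such a cancellation is impossible after a single loss.

The closest dynamical results treat a given disturbance channel. Wang, Saberi, Grip and Stoorvogel \cite{WSGS} show that saturated linear feedback keeps a neutrally stable system bounded if the disturbance has no large sustained component at the natural frequencies. Our attacker is free to use exactly these frequencies. Trodden, Maestre and Ishii \cite{TMI} obtain sufficient conditions for the failure of every controller by comparing the input sets along eigenvectors. Tyloo \cite{Tyloo} computes the response of phase oscillators to a Byzantine node. To our knowledge, no earlier work shows that a sparse undamped network with bounded actuators tolerates the loss of a fixed fraction of them, or determines that fraction.

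This paper makes three contributions, all for undamped oscillators with symmetric couplings and positive on-site stiffness. Here \emph{generic} means outside a finite set depending on the graph.
\begin{enumerate}
    \item We find the \emph{exact number} of losses tolerated by a uniform ring of any length $N \geq 3$, with one unit actuator per node and generic stiffness (Theorem~\ref{thm: ring}). The condition is $N \geq 3f+1$ if $N$ is prime and $N \geq 4f+1$ if $4$ divides $N$. The ring is optimal among rotation-invariant networks with the same actuators.

    \item We prove the \emph{sharp inequality} behind this count (Theorem~\ref{thm: inequality}). It controls all superpositions of the modes of a ring of odd or twice odd length. Such a result is needed because a network can pass the test of every single mode and still be destabilized.

    \item We give \emph{bounds for other graphs} (Theorems~\ref{thm: upper} and~\ref{thm: transitive}). A network with a repeated natural frequency needs at least $3f+1$ actuators, whatever their strength and placement. This follows from a theorem of McMullen and Shephard on polytopes \cite{MS}. A vertex-transitive network with one unit actuator per node, generic stiffness and eigenvalue multiplicities at most $\mu$ tolerates any $f < N/(2\mu)$ losses.
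\end{enumerate}

Section~\ref{sec: prelim} sets up the model and our two problems. Section~\ref{sec: general} reduces them to inequalities on the modes and treats general graphs. Section~\ref{sec: rings} solves the case of rings, and Section~\ref{sec: examples} works out examples. The elementary estimates are proved in Appendix~\ref{apx}.

\textit{Notation:} We write $[\![a,b]\!]$ for the integers between $a$ and $b$, $x_+ := \max\{x, 0\}$, and $\sat$ for the projection of $\mathbb{R}$ onto $[-1,1]$. Entries of vectors are indexed from $0$. For a vector $z$, the Euclidean norm is $\|z\|_2$ and the average of the entries is $\av{z}$. Moduli, products, powers and inequalities of vectors are taken entrywise. The \emph{Steinhaus variables} $\zeta, \zeta_1, \zeta_2, \dots$ are independent and uniform on the complex unit circle.

\section{Oscillator network preliminaries}\label{sec: prelim}

Let $L$ be the Laplacian of an undirected graph on $N$ nodes with nonnegative weights, and let $\kappa > 0$ be the on-site stiffness. We study
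\begin{equation}\label{eq: network}
    \ddot q(t) + \varepsilon \dot q(t) + K q(t) = \bar{B} \bar{u}(t), \qquad K := \kappa I_N + L, \qquad \bar{u}(t) \in [-1,1]^m,
\end{equation}
with $\bar{B} \in \mathbb{R}^{N \times m}$ and measurable inputs. The damping $\varepsilon$ is zero unless stated otherwise. The state $X := (q, \dot q)$ is measured in the energy norm $\|X\|^2 := q^\top K q + \|\dot q\|_2^2$, whose inner product is denoted by $(\cdot\,, \cdot)_K$.

The network is \emph{node-actuated} if $\bar{B} = I_N$. It is then a network in the sense of \cite{BNO}, with subsystem states $(q_j, \dot q_j)$. Our main example is the \emph{ring}
\begin{equation}\label{eq: ring}
    \ddot q_j + \varepsilon \dot q_j + \kappa q_j = q_{j+1} - 2 q_j + q_{j-1} + \bar{u}_j, \qquad j \in \mathbb{Z}/N\mathbb{Z}, \quad N \geq 3.
\end{equation}

After the loss of a set $S$ of actuators, the attacker chooses $w := (\bar{u}_j)_{j \in S}$ and the controller chooses $u := (\bar{u}_j)_{j \notin S}$. In a node-actuated network the lost nodes have no controlled input left. Without damping they are not Hurwitz either, so the bounds of \cite[Section~4]{BNO} do not apply.

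\begin{definition}\label{def: tolerance}
    Network~\eqref{eq: network} \emph{tolerates the loss of} $S$ if there is $b \geq 0$ such that, for every $X(0)$ and every $w$, some $u$ achieves $\limsup_{t \to \infty} \|X(t)\| \leq b$. It is \emph{$f$-tolerant}, for $f \in [\![0,m]\!]$, if it tolerates the loss of every set of at most $f$ actuators.
\end{definition}

This strengthens the resilient boundedness of \cite[Definition~6]{BNO}, since the bound covers the lost nodes and does not depend on the initial state or on the attack. Remark~\ref{rmk: definitions} compares the two notions. Definition~\ref{def: tolerance} lets the controller know all of $w$ in advance, and our impossibility results hold in this generality. Our positive results only use the feedback
\begin{equation}\label{eq: feedback}
    u_j = -\sat\big( (\bar{B}^\top \dot q)_j \big), \qquad j \notin S.
\end{equation}
In a node-actuated network, each healthy node then reads only its own velocity.

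\begin{problem}\label{prob: general}
    How many actuators does an $f$-tolerant network need, and which graphs tolerate the loss of a fixed fraction of them?
\end{problem}

\begin{problem}\label{prob: ring}
    For which $N$ and $f$ is ring~\eqref{eq: ring} $f$-tolerant?
\end{problem}

\section{Tolerance of general networks}\label{sec: general}

We recall two known results, translate tolerance into an energy balance, and then address Problem~\ref{prob: general}.

\subsection{Background results}

For $z \in \mathbb{C}^r$, let $F(z) := \E \big| \sum_k \zeta_k z_k \big|$. This is a norm which depends only on $|z|$. Being convex and even in each variable, it is nondecreasing in each $|z_k|$.

\begin{theorem}[Sawa's inequality \cite{Sawa, Konig}]\label{thm: Sawa}
    For all $z \in \mathbb{C}^r$, we have $\frac{\sqrt{\pi}}{2} \|z\|_2 \leq F(z) \leq \|z\|_2$.
\end{theorem}

The second result bounds the neighborliness of centrally symmetric polytopes. We state it in the dual form explained in \cite[Section~3]{LN}, and include a proof of this form in Appendix~\ref{apx}.

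\begin{theorem}[McMullen and Shephard \cite{MS}]\label{thm: MS}
    For any $m$ vectors $z_j \in \mathbb{R}^2$, there are $\xi \neq 0$ and a set $S$ of at most $\lceil m/3 \rceil$ indices such that $\sum_{j \in S} |\xi^\top z_j| \geq \sum_{j \notin S} |\xi^\top z_j|$.
\end{theorem}

\subsection{Energy balance results}

The three propositions below are tools adapted from known ideas: testing the input sets along free motions \cite{TMI}, saturated passive feedback \cite{LCS, WSGS}, and averaging over a torus of phases \cite{FO}. For $z \in \mathbb{R}^m$, set
\begin{equation*}
    \Psi_S(z) := \sum_{j \notin S} |z_j| - \sum_{j \in S} |z_j|.
\end{equation*}
Then $\Psi_S(\bar{B}^\top \dot q)$ is the power that the controller can extract minus the power that the attacker can inject. A \emph{free motion} is a real solution of $\ddot y + K y = 0$. Its state $Y := (y, \dot y)$ has constant norm, and by almost periodicity it has a mean power balance
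\begin{equation*}
    M_S(y) := \lim_{T \to \infty} \frac{1}{T} \int_0^T \Psi_S\big( \bar{B}^\top \dot y(t) \big)\, dt.
\end{equation*}

\begin{proposition}\label{prop: attack}
    (a) If $\Psi_S(\bar{B}^\top v) \leq 0$ for a real eigenvector $v$ of $K$, then network~\eqref{eq: network} does not tolerate the loss of $S$.

    (b) If $M_S(y) = -\gamma < 0$ for a free motion with $\|Y\| = 1$, then there is an attack $w$ such that, for all $u$ and $X(0)$, we have $\liminf \|X(t)\|/t \geq \gamma$ if $\varepsilon = 0$, and $\limsup \|X(t)\| \geq \gamma/\varepsilon$ if $\varepsilon > 0$.
\end{proposition}
\begin{proof}
    Take a free motion with $\|Y\| = 1$ and let $w_j := \sgn (\bar{B}^\top \dot y)_j$. For every $u$,
    \begin{equation}\label{eq: attack}
        \frac{d}{dt} (X,Y)_K = \dot y^\top \bar{B} \bar{u} - \varepsilon \dot y^\top \dot q \geq -\Psi_S(\bar{B}^\top \dot y) - \varepsilon \|X\|.
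    \end{equation}
    In case (a), choose $y$ parallel to $v$. With $\varepsilon = 0$, the product $(X,Y)_K$ is nondecreasing. The initial state $X(0) = R\, Y(0)$ thus gives $\|X(t)\| \geq R$ for all $t$, and $R$ is arbitrary. In case (b), average \eqref{eq: attack} over $[0,T]$ and let $T \to \infty$, noting that $X$ is bounded when $\varepsilon > 0$.
\end{proof}

\begin{proposition}\label{prop: defense}
    Assume that $M_S(y) > 0$ for every nonzero free motion. Then there is $b \geq 0$ such that feedback~\eqref{eq: feedback} gives $\limsup \|X(t)\| \leq b$ for all $X(0)$, all $w$ and all $\varepsilon \in [0,1]$.
\end{proposition}
\begin{proof}
    Let $\beta$ be $\sqrt{m}$ times the operator norm of $\bar{B}$. Then $\|\bar{B}\bar{u}\|_2 \leq \beta$, and $p \mapsto \Psi_S(\bar{B}^\top p)$ is $\beta$-Lipschitz. The averages defining $M_S(y)$ are thus $\beta$-Lipschitz in $Y(0)$ and converge uniformly on the unit sphere. Hence there are $T, c > 0$ such that $\int_0^T \Psi_S(\bar{B}^\top \dot y)\, dt \geq c \|Y(0)\|$ for all free motions.

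    Since $z \sat(z) \geq |z| - 1$, the closed loop satisfies
    \begin{equation*}
        \frac{1}{2}\frac{d}{dt} \|X\|^2 \leq m - \Psi_S(\bar{B}^\top \dot q) - \varepsilon \|\dot q\|_2^2.
    \end{equation*}
    On $[t, t+T]$, let $Y$ be the free motion with $Y(t) = X(t)$ and let $J := \varepsilon \int_t^{t+T} \|\dot q\|_2^2$. Variation of constants and the Cauchy--Schwarz inequality give $\|X - Y\| \leq \beta T + \sqrt{TJ}$ on this interval. Therefore,
    \begin{equation*}
        \tfrac{1}{2}\|X(t+T)\|^2 - \tfrac{1}{2}\|X(t)\|^2 \leq mT - c\|X(t)\| + \beta T\big( \beta T + \sqrt{TJ} \big) - J \leq C - c\|X(t)\|,
    \end{equation*}
    with $C := mT + \beta^2 T^2 + \beta^2 T^3/4$. The energy drops by at least $1$ over the interval whenever $\|X(t)\| \geq (C+1)/c$. As $\|X\|$ grows at rate at most $\beta$, we can take $b = (C+1)/c + 2\beta T$.
\end{proof}

We next replace time averages by averages over phases. The \emph{mean amplitude} of a family of complex vectors $y^1, \dots, y^r$ is the vector $G$ with entries
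\begin{equation*}
    G_j := \E \Big| \sum_k \zeta_k y^k_j \Big| = F\big( |y^1_j|, \dots, |y^r_j| \big).
\end{equation*}

\begin{proposition}\label{prop: generic}
    Fix $L$ and $S$, let $\bar{B} = I_N$, and let $E_1, \dots, E_r \subseteq \mathbb{C}^N$ be the eigenspaces of $L$. Assume that $\Psi_S(G) > 0$ for the mean amplitude of all $y^k \in E_k$ that are not all zero. Then the hypothesis of Proposition~\ref{prop: defense} holds for all but finitely many $\kappa > 0$. If $L$ has integer entries, the exceptional values are algebraic.
\end{proposition}
\begin{proof}
    Let $\lambda_k$ be the eigenvalue on $E_k$ and $\omega_k := \sqrt{\kappa + \lambda_k}$. A nonzero free motion has velocity $\dot y = \Real \sum_k e^{\ii \omega_k t} y^k$, and we normalize $\sum_k \|y^k\|_2 = 1$. By compactness, $\Psi_S(G) \geq c$ for some $c > 0$ independent of $\kappa$. Choose a polynomial $p$ within $c/(4N)$ of $|\cdot|$ on $[-1,1]$.

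    Suppose that $\sum_k n_k \omega_k \neq 0$ for all integer vectors with $0 < \sum_k |n_k| \leq \deg p$. Expanding in exponentials shows that the time average of $p(\dot y_j)$ is $\E\, p\big( \Real \sum_k \zeta_k y_j^k \big)$. By rotation invariance, $\E \big| \Real \sum_k \zeta_k y^k_j \big| = \frac{2}{\pi} G_j$. Hence $M_S(y) \geq \frac{2}{\pi} c - \frac{c}{2} > 0$.

    It remains to see that each of these finitely many integer vectors excludes finitely many $\kappa$. The product of $\sum_{n_k \neq 0} \pm n_k \sqrt{\kappa + \lambda_k}$ over all signs is a polynomial in $\kappa$ with coefficients in $\mathbb{Z}[\lambda_1, \dots, \lambda_r]$. Let $\lambda$ be the least eigenvalue involved. Each factor is analytic on $(-\lambda, \infty)$ and has an unbounded derivative as $\kappa \downarrow -\lambda$. No factor vanishes identically, so the polynomial is nonzero.
\end{proof}

\subsection{Counting results}

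\begin{theorem}\label{thm: upper}
    If network~\eqref{eq: network} is $f$-tolerant, then $m \geq 2f+1$. If moreover $L$ has a repeated eigenvalue, then $m \geq 3f+1$. The latter case occurs whenever the weighted graph has an automorphism of order at least $3$.
\end{theorem}
\begin{proof}
    For a real eigenvector $v$, let $S$ index the $\lceil m/2 \rceil$ largest entries of $|\bar{B}^\top v|$. Proposition~\ref{prop: attack}(a) yields $f < \lceil m/2 \rceil$, that is, $m \geq 2f+1$. Now let $V \in \mathbb{R}^{N \times 2}$ have independent columns in one eigenspace. Theorem~\ref{thm: MS}, applied to the rows of $\bar{B}^\top V$, gives an eigenvector $V\xi$ with $\Psi_S(\bar{B}^\top V \xi) \leq 0$ and $|S| \leq \lceil m/3 \rceil$. Hence $m \geq 3f+1$. Finally, if all eigenvalues are simple, an automorphism acts by $\pm 1$ on each eigenvector, so its square is the identity.
\end{proof}

In the other direction, a network is tolerant when its modes are spread over many nodes.

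\begin{theorem}\label{thm: transitive}
    Assume that the weighted graph is vertex-transitive and that the eigenvalues of $L$ have multiplicity at most $\mu$. For all but finitely many $\kappa > 0$, the node-actuated network is $f$-tolerant whenever $N > 2\mu f$.
\end{theorem}
\begin{proof}
    The orthogonal projector onto $E_k$ commutes with the automorphisms, so its diagonal is constant and at most $\mu/N$. As it is positive semidefinite, all its entries have modulus at most $\mu/N$. Thus $|y^k_j| \leq \mu \av{|y^k|}$ for $y^k \in E_k$. The monotonicity and convexity of $F$ give
    \begin{equation*}
        G_j \leq \mu F\big( \av{|y^1|}, \dots, \av{|y^r|} \big) \leq \mu \av{G}.
    \end{equation*}
    For $|S| \leq f$ we obtain $\Psi_S(G) \geq (N - 2\mu f)\av{G}$, and Propositions~\ref{prop: defense} and~\ref{prop: generic} apply.
\end{proof}

\section{Tolerance of rings}\label{sec: rings}

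For a ring, $\mu = 2$, so Theorems~\ref{thm: upper} and~\ref{thm: transitive} place the generic threshold between $N/4$ and $N/3$. We now locate it. For odd $d \geq 3$, define
\begin{equation}\label{eq: delta_d}
    h := \frac{\pi}{2d}, \qquad \nu := 2\lfloor d/6 \rfloor + 1, \qquad \theta_d := \cos \nu h, \qquad \delta_d := \frac{1}{d}\left( \nu + \frac{\frac{1}{2} - \sin \nu h}{\theta_d} \cot h \right).
\end{equation}
Lemma~\ref{lemma: delta} shows that
\begin{equation}\label{eq: delta bounds}
    \frac{1}{3} - \frac{\pi}{8d^2} \leq \delta_d \leq \frac{1}{3}, \qquad \text{with } \delta_d = \frac{1}{3} \text{ if } 3 \mid d.
\end{equation}
For $N \geq 3$, the critical fraction will be
\begin{equation}\label{eq: delta(N)}
    \delta(N) := \begin{cases} 1/4 & \text{if } 4 \mid N, \\ \min\big\{ \delta_d : d \mid N,\ d \text{ odd},\ d \geq 3 \big\} & \text{otherwise.} \end{cases}
\end{equation}
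It is convenient to replace the set $S$ by a \emph{weight} $\sigma$, that is, a vector with entries in $[0,1]$.

\subsection{Single-frequency motions}

A \emph{profile of order $d$} is a vector obtained by rearranging one or more copies of the list $|\sin(\pi r/d)|$, $r \in [\![0, d-1]\!]$. The number $\delta_d$ is the fraction of such a profile that carries half of its sum.

\begin{proposition}\label{prop: profile}
    If $s$ is a profile of odd order $d \geq 3$, then
    \begin{equation}\label{eq: profile}
        \delta_d \theta_d + \av{(s - \theta_d)_+} = \tfrac{1}{2}\av{s}.
    \end{equation}
    Moreover, some weight $\sigma$ satisfies $\av{\sigma} = \delta_d$ and $\av{\sigma s} = \frac{1}{2}\av{s}$.
\end{proposition}
\begin{proof}
    The list consists of $0$ and of $\cos h, \cos 3h, \dots, \cos (d-2)h$, each cosine appearing twice. Its sum is $\cot h$. The $\nu - 1$ terms larger than $\theta_d$ add up to $\sin\big((\nu - 1)h\big)/\sin h = \cot h \sin \nu h - \theta_d$. Thus $d \av{(s - \theta_d)_+} = \cot h \sin \nu h - \nu \theta_d$, and \eqref{eq: profile} follows from \eqref{eq: delta_d}.

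    Since $|\nu - d/3| \leq 2/3$, bounds~\eqref{eq: delta bounds} give $\nu - 1 \leq d \delta_d \leq \nu + 1$. So there is a weight of mean $\delta_d$ equal to $1$ where $s > \theta_d$ and to $0$ where $s < \theta_d$. For this weight, $\av{\sigma s}$ is the left-hand side of \eqref{eq: profile}.
\end{proof}

Fix an odd $n \geq 3$. For $\ell \in \mathbb{Z}$, let $V_\ell \subseteq \mathbb{C}^n$ be the span of the two vectors $\big( e^{\pm \ii \pi \ell j/n} \big)_{j \in [\![0,n-1]\!]}$. Let also $\tau := \sqrt{3}/2$. The next result says that a single frequency never gives the attacker an advantage, and that any weight placed on small amplitudes leaves a surplus to the controller.

\begin{proposition}\label{prop: single}
    Let $\sigma \in [0,1]^n$ with $\av{\sigma} \leq \delta(n)$, and let $\ell \in [\![0, (n-1)/2]\!]$. Let $a = |y|$ with $y \in V_\ell$ and $\av{a^2} = 1/2$. Then $D(a) := \av{(1 - 2\sigma) a}$ satisfies
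    \begin{equation}\label{eq: single}
        2\av{\sigma (\tfrac{1}{2} - a)_+} \leq D(a) \qquad \text{and} \qquad 2\av{\sigma (\tau - a)_+} \leq D(a) + 0.009.
    \end{equation}
\end{proposition}
\begin{proof}
    If $\ell = 0$, then $a$ is the constant $1/\sqrt{2}$. In this case $D(a) > 0.23$, while both left-hand sides are below $0.11$. Otherwise let $d := n/\gcd(n, \ell) \geq 3$ and $x_j := \pi \ell j/n$. Modulo $\pi$, the $x_j$ take each multiple of $\pi/d$ equally often. The $d$ vectors $s^r$ with entries $|\sin(x_j - \pi r/d)|$ are therefore profiles of order $d$.

    We first prove \eqref{eq: single} for such a profile $s$. For $\theta \geq 0$,
    \begin{equation*}
        2\av{\sigma (\theta - s)_+} - D(s) = 2\av{\sigma \max\{s, \theta\}} - \av{s} \leq \Lambda(\theta) := 2\delta_d \theta + 2\av{(s - \theta)_+} - \av{s}.
    \end{equation*}
    The left-hand side is nondecreasing in $\theta$, and $\Lambda(\theta_d) = 0$ by \eqref{eq: profile}. Since $\theta_d \geq \cos(3\pi/14) > 0.78$, the first inequality holds. So does the second if $d \equiv 3$ or $5 \pmod 6$, because then $\theta_d \geq \tau$. If $d \equiv 1 \pmod 6$, the entries larger than $\theta_d$ form a fraction $\frac{d-1}{3d}$ of $s$, and they all exceed $\tau$. Hence
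    \begin{equation*}
        \Lambda(\tau) = 2\Big( \delta_d - \frac{d-1}{3d} \Big)(\tau - \theta_d) \leq \frac{2}{21}(\tau - 0.78) < 0.009.
    \end{equation*}

    We now show that $a$ lies in the closed convex cone generated by the $s^r$. If $\pi r/d \leq \varphi \leq \pi(r+1)/d$, then $\sin(x - \varphi)$ is a nonnegative combination of $\sin(x - \pi r/d)$ and $\sin(x - \pi(r+1)/d)$. These two functions have a nonnegative product at every $x_j$, so the vector with entries $|\sin(x_j - \varphi)|$ is in the cone. Then so is $a = \frac{1}{4}\int_0^{2\pi} |\Real(e^{\ii \varphi} y)|\, d\varphi$.

    Write $a = \sum_r \gamma_r s^r$ with $\gamma_r \geq 0$. As $\av{(s^r)^2} = 1/2 = \av{a^2}$, the triangle inequality gives $\sum_r \gamma_r \geq 1$. Inequalities~\eqref{eq: single} are preserved by convex combinations, since their left-hand sides are convex and $D$ is linear. They imply $D \geq 0$, so they are also preserved when the vector is multiplied by a factor of at least $1$.
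\end{proof}

\subsection{Multi-frequency motions}

The mean amplitude is not additive in the modes, so Proposition~\ref{prop: single} does not extend to superpositions by summation. We use instead the orthogonality of the energy patterns $|y^k|^2$ of different modes, which prevents one weight from being well placed for all of them.

\begin{theorem}\label{thm: inequality}
    Let $n \geq 3$ be odd and let $G$ be the mean amplitude of vectors $y^k \in V_{\ell_k}$, where $\ell_1, \dots, \ell_r$ are arbitrary integers. Every $\sigma \in [0,1]^n$ with $\av{\sigma} \leq \delta(n)$ satisfies
    \begin{equation}\label{eq: key}
        \av{\sigma G} \leq \av{(1 - \sigma) G}.
    \end{equation}
    The inequality is strict if $\av{\sigma} < \delta(n)$ and $G \neq 0$. The constant $\delta(n)$ cannot be increased.
\end{theorem}
\begin{proof}
    We have $V_{-\ell} = V_\ell$, and multiplication by $(-1)^j$ maps $V_\ell$ onto $V_{\ell + n}$ without changing moduli. We can thus assume $\ell_k \in [\![0, (n-1)/2]\!]$. If $\ell_1 = \ell_2$, write $\zeta_2 = \zeta_1 \zeta$ and condition on $\zeta$. This expresses $G$ as an average of mean amplitudes in which $y^1, y^2$ are replaced by the single vector $y^1 + \zeta y^2 \in V_{\ell_1}$. As \eqref{eq: key} is linear in $G$, we can assume that the $\ell_k$ are distinct and that $G \neq 0$.

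    Expanding the square gives
    \begin{equation}\label{eq: energy pattern}
        |y_j^k|^2 = \alpha_k + \Real\big( c_k e^{2\pi \ii \ell_k j/n} \big), \qquad |c_k| \leq \alpha_k,
    \end{equation}
    where we take $c_k = 0$ if $\ell_k = 0$. Because $n$ is odd, the oscillating terms have mean zero and mean square $|c_k|^2/2$, and they are pairwise orthogonal. Let $\alpha_1$ be the largest $\alpha_k$.

    \emph{Case 1: $\alpha_1 \leq \frac{2}{3} \sum_k \alpha_k$.} Normalize $\sum_k \alpha_k = 1$. Then $\sum_k \alpha_k^2 \leq 5/9$, since this sum is at most $\alpha_1$ and at most $\alpha_1^2 + (1 - \alpha_1)^2$. By \eqref{eq: energy pattern}, $H := \sum_k |y^k|^2$ satisfies $\av{H} = 1$ and $\av{H^2} \leq 23/18$. For $x \geq 0$ we have
    \begin{equation*}
        1.4 x^2 - 0.52 x^4 \leq \tfrac{\sqrt{\pi}}{2} x \qquad \text{and} \qquad x + 1.4 x^2 - 0.52 x^4 \leq 2.2.
    \end{equation*}
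    Indeed, the maximum of $1.4x - 0.52x^3$ is $\frac{2.8}{3}\sqrt{1.4/1.56} < 0.885$. For the second inequality, $x \leq 0.65 + x^2/2.6$ gives the upper bound $0.65 + (1.4 + 1/2.6)^2/2.08 < 2.19$. With $W := 1.4H - 0.52H^2$, Theorem~\ref{thm: Sawa} now yields $W \leq G \leq 2.2 - W$. Therefore,
    \begin{equation*}
        \av{\sigma G} - \av{(1 - \sigma) G} \leq 2.2\av{\sigma} - \av{W} \leq \frac{2.2}{3} - 1.4 + 0.52 \cdot \frac{23}{18} < 0.
    \end{equation*}

    \emph{Case 2: $\alpha_1 > \frac{2}{3} \sum_k \alpha_k$.} Normalize $\alpha_1 = 1/2$, and set $a := |y^1|$, $g := \sum_{k \geq 2} |y^k|^2$ and $\rho := 2\av{g}$. By \eqref{eq: energy pattern},
    \begin{equation*}
        0 \leq g \leq \rho \leq \tfrac{1}{2} \qquad \text{and} \qquad \av{g a^2} = \tfrac{1}{2}\av{g}.
    \end{equation*}
    We apply Lemma~\ref{lemma: pointwise} to each entry. It states that
    \begin{equation*}
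        a + g P(a) \leq G \leq a - g P(a) + R(a),
    \end{equation*}
    where $P(a) = 0.81 - 1.56a^2$ and $R(a) = 3.2\rho (\tau - a)_+ + (2 - 3.2\rho)(\frac{1}{2} - a)_+$. We have $\av{g P(a)} = 0.03\av{g} = 0.015\rho$, and Proposition~\ref{prop: single} gives
    \begin{equation*}
        \av{\sigma R(a)} \leq 1.6\rho \big( D(a) + 0.009 \big) + (1 - 1.6\rho) D(a) = D(a) + 0.0144\rho.
    \end{equation*}
    It follows that
    \begin{equation*}
        \av{\sigma G} - \av{(1 - \sigma) G} \leq -D(a) - \av{g P(a)} + \av{\sigma R(a)} \leq -0.0006\rho \leq 0.
    \end{equation*}
    This proves \eqref{eq: key}.

    Suppose that equality holds in \eqref{eq: key} with $G \neq 0$. Then $\sigma + \eta(1 - \sigma)$ violates \eqref{eq: key} for every $\eta \in (0,1]$, which forces $\av{\sigma} = \delta(n)$. By Proposition~\ref{prop: profile}, equality does occur for the single vector $\big( \sin(\pi j/d) \big)_j \in V_{n/d}$, where $d$ attains the minimum in \eqref{eq: delta(N)}. The last two claims follow.
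\end{proof}

We can now solve Problem~\ref{prob: ring} for generic stiffness.

\begin{theorem}\label{thm: ring}
    Let $N \geq 3$.

    (a) For all but finitely many $\kappa > 0$, and in particular for all transcendental $\kappa > 0$, ring~\eqref{eq: ring} is $f$-tolerant if and only if $f < \delta(N) N$. In that case the feedback $u_j = -\sat(\dot q_j)$ achieves an ultimate bound that is uniform over all sets of at most $f$ lost actuators and all $\varepsilon \in [0,1]$.

    (b) If $f \geq \delta(N) N$, then no node-actuated network with circulant $L$ is $f$-tolerant, for any $\kappa > 0$. If $f > \delta(N) N$, then some $f$ actuators can force $\|X(t)\|$ to grow linearly when $\varepsilon = 0$.
\end{theorem}
\begin{proof}
    We start with (b). If $4 \mid N$, let $v_j := \cos(\pi j/2)$, so that half of the entries of $|v|$ equal $1$ and the others vanish. Otherwise let $v_j := \sin(2\pi j/d)$, where $d$ attains the minimum in \eqref{eq: delta(N)}, so that $|v|$ is a profile of order $d$. In both cases $v$ is an eigenvector of every symmetric circulant matrix, and some weight of mean $\delta(N)$ carries half of the sum of $|v|$. Let $S$ index the $f$ largest entries of $|v|$. Its indicator maximizes $\av{\sigma |v|}$ over the weights of mean at most $f/N$. Hence $\Psi_S(v) \leq 0$, with strict inequality if $f > \delta(N) N$. Proposition~\ref{prop: attack} gives (b).

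    For (a), let $|S| < \delta(N) N$. There are finitely many such sets, so it suffices to verify the hypothesis of Proposition~\ref{prop: generic} for each of them. The distinct eigenvalues of $L$ are $2 - 2\cos(2\pi k/N)$ for $k \in [\![0, \lfloor N/2 \rfloor]\!]$, with eigenspaces spanned by $\big( e^{\pm 2\pi \ii kj/N} \big)_j$. If $4 \mid N$, the proof of Theorem~\ref{thm: transitive} applies with $\mu = 2$.

    Otherwise $N = n$ or $N = 2n$ with $n \geq 3$ odd, and $\delta(N) = \delta(n)$. The first $n$ entries of a vector in the $k$-th eigenspace form an element of $V_{2k}$ or $V_k$, respectively. The modulus of this vector is $n$-periodic, and so is $G$. Let $\sigma_j$ be the proportion of the nodes congruent to $j$ modulo $n$ that lie in $S$. Then $\av{\sigma} = |S|/N < \delta(n)$, and Theorem~\ref{thm: inequality} gives $\Psi_S(G) = N\av{(1 - 2\sigma) G} > 0$.
\end{proof}

\begin{cor}\label{cor: prime}
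    Let $N \geq 3$ be an odd prime, twice an odd prime, or a power of $3$. For all but finitely many $\kappa > 0$, ring~\eqref{eq: ring} is $f$-tolerant if and only if $N \geq 3f+1$.
\end{cor}
\begin{proof}
    In each case, \eqref{eq: delta bounds} gives $(N-1)/3 < \delta(N) N \leq N/3$.
\end{proof}

\begin{cor}\label{cor: path}
    Let $N \geq 3$ be odd. For all but finitely many $\kappa > 0$, the node-actuated path on $N$ nodes with unit weights is $f$-tolerant if and only if $f < \delta(N) N$.
\end{cor}
\begin{proof}
    The eigenvalues are simple, with eigenvectors $\big( \cos(\pi k (j + \frac{1}{2})/N) \big)_j \in V_k$ for $k \in [\![0, N-1]\!]$ and $n = N$. Sufficiency follows from Theorem~\ref{thm: inequality} as above. For $k = N/d$ the modulus of the eigenvector is a profile of order $d$, which gives necessity.
\end{proof}

The fraction $1/3$ has a simple meaning. An actuator can exchange power with a standing wave in proportion to the local amplitude, so the attacker wants to hold the crests. Because $\sin(\pi/6) = 1/2$, the central third of an arch of the cosine carries half of its area. A divisor $d$ of $N$ allows a wave that is sampled at only $d$ phases, and this sampling changes $1/3$ into $\delta_d$. Unlike Byzantine agreement, the result needs no high connectivity: a lost node applies a bounded force and cannot falsify the forces transmitted by its couplings.

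\begin{remark}\label{rmk: definitions}
    For prime $N \geq 5$, Corollary~\ref{cor: prime} also holds for the weaker notion of \cite[Definition~6]{BNO}, which only asks that the healthy states remain bounded. Indeed, if $N \leq 3f$, then $\delta(N) N < \lceil N/3 \rceil \leq f$, so some $\lceil N/3 \rceil < N/2$ actuators make $X$ unbounded. Two adjacent nodes remain healthy. The ring is observable from them, since each equation~\eqref{eq: ring} determines the next position. As the inputs are bounded, the healthy states must be unbounded too.
\end{remark}

\section{Examples}\label{sec: examples}

Throughout this section, $\kappa > 0$ is transcendental.

\subsection{Rings of about a thousand nodes}

Formula~\eqref{eq: delta_d} gives $\delta_5 = (1 + \sqrt{5})/10 \approx 0.32361$ and $\delta_7 \approx 0.32971$, while \eqref{eq: delta bounds} gives $\delta_d > 0.33$ for $d \geq 9$. Theorem~\ref{thm: ring} then yields the following counts.
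\begin{center}
\begin{tabular}{lcccc}
    $N$ & $1000$ & $1001 = 7 \cdot 11 \cdot 13$ & $1005 = 3 \cdot 5 \cdot 67$ & $1009$ (prime) \\ \hline
    $\delta(N)$ & $1/4$ & $\delta_7$ & $\delta_5$ & $\delta_{1009}$ \\
    largest tolerated $f$ & $249$ & $330$ & $325$ & $336$ \\
    bound of Theorem~\ref{thm: upper} & $333$ & $333$ & $334$ & $336$
\end{tabular}
\end{center}
Adding one node to a ring of $1000$ lets it lose $81$ more actuators.

\subsection{Other node-actuated graphs}

On the complete graph with equal weights and $N \geq 3$, the vector $(1, -1, 0, \dots, 0)$ is an eigenvector. By Proposition~\ref{prop: attack}, the network is not $1$-tolerant, and two lost actuators make it diverge. Thus the graph with the highest connectivity tolerates no loss, whereas a long path of odd length tolerates almost $N/3$.

On the hypercube with $N = 2^r$ nodes, give weight $2^k$ to the edges in direction $k$. The eigenvalues are twice the subset sums of these weights, so they are simple. Theorem~\ref{thm: transitive} gives $f$-tolerance for $N \geq 2f+1$. Together with Corollary~\ref{cor: prime}, this shows that both bounds of Theorem~\ref{thm: upper} are attained.

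\subsection{An attack that needs two frequencies}

Take two nodes joined by an edge of unit weight, with orthonormal eigenvectors $v_1, v_2$. The frequencies $\omega_1 = \sqrt{\kappa}$ and $\omega_2 = \sqrt{\kappa + 2}$ are rationally independent. Let $\bar{B}$ have the columns $v_1 + v_2$, $0.7v_1$ and $0.7v_2$, and suppose that the last two actuators are lost. The controller wins on each mode, as $\Psi_S(\bar{B}^\top v_k) = 0.3$. However, for $\dot y = v_1 \cos \omega_1 t + v_2 \cos \omega_2 t$,
\begin{equation*}
    M_S(y) = \frac{2}{\pi}\big( \E|\zeta_1 + \zeta_2| - 1.4 \big) = \frac{2}{\pi}\Big( \frac{4}{\pi} - 1.4 \Big) < 0,
\end{equation*}
so the attacker can make the state diverge. Testing one mode at a time therefore does not decide tolerance in general.

\section{Conclusion}

We asked how many actuators a network of undamped oscillators can lose to an attacker of equal strength per actuator. For generic stiffness, we obtained the exact answer for all uniform rings and for uniform paths of odd length. It depends on the divisors of the length, it is achieved by local feedback, and for prime lengths it coincides with the Byzantine bound.

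Several questions remain open. We do not know whether the exceptional values of $\kappa$ in Theorem~\ref{thm: ring} actually occur, and we have not treated $\kappa = 0$, which corresponds to the linearized swing equations. Our proof gives no estimate of the ultimate bound in terms of $N$. It would also be interesting to find the exact thresholds of periodic grids and of random regular graphs.

\appendix
\section{Supporting lemmata}\label{apx}

\begin{lemma}\label{lemma: delta}
    Statement~\eqref{eq: delta bounds} holds for every odd $d \geq 3$.
\end{lemma}
\begin{proof}
    Write $\nu h = \pi/6 + \eta$, where $\eta = 2h/3$, $0$ or $-2h/3$ for $d \equiv 1$, $3$ or $5 \pmod 6$, respectively. Substituting $1/2 = \sin(\nu h - \eta)$ in \eqref{eq: delta_d} gives
    \begin{equation*}
        d\big( \tfrac{1}{3} - \delta_d \big) = U_1 + U_2, \qquad U_1 := \cot h \sin \eta - \frac{\eta}{h}, \qquad U_2 := (1 - \cos \eta) \cot h \tan \nu h.
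    \end{equation*}
    Both terms vanish if $\eta = 0$. Otherwise we must show that $0 \leq U_1 + U_2 \leq h/4$. From $\frac{2}{3}\sin h \leq \sin \frac{2h}{3} \leq \frac{2}{3}\tan h$ we get $\eta U_1 \leq 0$ and $|U_1| \leq h^2/3$. From $1 - \cos \eta = 2\sin^2(h/3)$ we get
    \begin{equation*}
        \frac{\sin 2h}{9} \tan \nu h \leq U_2 \leq \frac{2h}{9} \tan \nu h.
    \end{equation*}
    If $\eta < 0$, then $h \leq \pi/10$ and $\tan \nu h \leq 1/\sqrt{3}$, so $0 \leq U_1 \leq 0.11h$ and $0 \leq U_2 \leq 0.13h$. If $\eta > 0$, then $h \leq \pi/14$, $\sin 2h \geq 1.9h$ and $1/\sqrt{3} \leq \tan \nu h \leq 1$, so $-0.08h \leq U_1 \leq 0$ and $0.12h \leq U_2 \leq 2h/9$.
\end{proof}

The lower bound in the next lemma is the classical complex uniform convexity of the modulus, see \cite{DGT}.

\begin{lemma}\label{lemma: Steinhaus}
    Let $a \geq 0$, $z \in \mathbb{C}^r$, $g := \|z\|_2^2$ and $G := F(a, z) = \E\big| a + \sum_k \zeta_k z_k \big|$. Then $G \geq \sqrt{a^2 + g/2}$. If $a > 0$, then also $G \leq a + 0.31g/a$.
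\end{lemma}
\begin{proof}
    Let $\phi(x) := \E|1 + x\zeta|$, so that $\phi(1) = 4/\pi$ and $\phi(x) = x\phi(1/x)$ for $x > 0$. For $0 \leq x \leq 1$, Parseval's identity for $(1 + x\zeta)^{1/2}$ gives $\phi(x) = \sum_{k \geq 0} \binom{1/2}{k}^2 x^{2k}$. Hence
    \begin{equation*}
        \sqrt{1 + x^2/2} \leq 1 + x^2/4 \leq \phi(x) \leq 1 + (4/\pi - 1)x^2 \leq 1 + 0.274x^2.
    \end{equation*}
    For $x \geq 1$ we deduce $\phi(x) \geq \sqrt{x^2 + 1/2} \geq \sqrt{1 + x^2/2}$ and $\phi(x) \leq x + 0.274/x \leq 1 + 0.31x^2$. The last step holds because the minimum of $0.31x^3 - x^2 + x - 0.274$ on $[1, \infty)$, attained at $x = (1 + \sqrt{0.07})/0.93$, exceeds $0.016$.

    We have shown that $\E|p + \zeta p'| \geq \sqrt{|p|^2 + |p'|^2/2}$ for all complex $p, p'$. Adding the terms $\zeta_k z_k$ one at a time and using Jensen's inequality gives the lower bound. As $Z := \sum_k \zeta_k z_k$ is rotation invariant, $G = a\, \E \phi(|Z|/a) \leq a + 0.31\, \E|Z|^2/a$, which is the upper bound.
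\end{proof}

\begin{lemma}\label{lemma: pointwise}
    In the setting of Lemma~\ref{lemma: Steinhaus}, assume $g \leq \rho \leq 1/2$. Let $P(a) := 0.81 - 1.56a^2$ and $\tau = \sqrt{3}/2$. Then
    \begin{equation*}
        a + gP(a) \leq G \leq a - gP(a) + 3.2\rho(\tau - a)_+ + (2 - 3.2\rho)\big( \tfrac{1}{2} - a \big)_+.
    \end{equation*}
\end{lemma}
\begin{proof}
    We begin with the lower bound. For $a = 0$ it follows from $\sqrt{g/2} \geq g$, so let $a > 0$. The maximum of $aP(a)$ is $0.54\sqrt{0.81/4.68} < 0.225 < 1/4.35$. For $g \leq 0.76a^2$ we therefore have
    \begin{equation}\label{eq: small g}
        \sqrt{a^2 + g/2} - a \geq \frac{g}{2a(1 + \sqrt{1.38})} \geq \frac{g}{4.35a} \geq gP(a),
    \end{equation}
    and Lemma~\ref{lemma: Steinhaus} applies. For $0.76a^2 \leq g \leq 1/2$, Theorem~\ref{thm: Sawa} reduces the claim to
    \begin{equation*}
        \tfrac{\sqrt{\pi}}{2}\sqrt{a^2 + g} - a - gP(a) \geq 0.
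    \end{equation*}
    This expression is concave in $g$, so we only check the endpoints. At $g = 0.76a^2$ we use \eqref{eq: small g} and $1.76\pi/4 > 1.38$. At $g = 1/2$, the Cauchy--Schwarz inequality gives
    \begin{equation*}
        \tfrac{\sqrt{\pi}}{2}\sqrt{a^2 + 1/2} \geq 0.886\big( 0.6a + 0.8/\sqrt{2} \big) \geq 0.53a + 0.5.
    \end{equation*}
    The expression is then at least $0.78a^2 - 0.47a + 0.095$, which has a negative discriminant.

    For the upper bound, consider the decreasing function $Q(a) := 0.31/a + P(a)$. It satisfies $Q(\tau) = 0.31/\tau - 0.36 < 0$. The function $-Q'(a) = 0.31/a^2 + 3.12a$ is convex and is below $3.2$ at $a = 1/2$ and at $a = \tau$. Hence $Q(a) \leq 3.2(\tau - a)_+$ for $a \geq 1/2$, and in this range Lemma~\ref{lemma: Steinhaus} gives
    \begin{equation*}
        G \leq a - gP(a) + gQ(a) \leq a - gP(a) + 3.2\rho(\tau - a)_+.
    \end{equation*}
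    For $a \in [0, 1/2]$ and fixed $z$, the claimed upper bound has derivative $3.12ga - 1 < 0$ in $a$, whereas $G$ is nondecreasing in $a$. The inequality at $a = 1/2$ thus implies it on the whole interval.
\end{proof}

We end with the proof of Theorem~\ref{thm: MS}, which uses the classical construction of an affinely regular hexagon inscribed in a symmetric convex curve.

\begin{proof}[Proof of Theorem~\ref{thm: MS}]
    If the $z_j$ do not span $\mathbb{R}^2$, take $\xi$ orthogonal to them. Otherwise the polygon $\mathcal{P} := \sum_j [-z_j/2, z_j/2]$ is the unit ball of a norm, and its support function is $\frac{1}{2}\sum_j |\xi^\top z_j|$. A half of its boundary, from a vertex $p_0$ to $-p_0$, is a concatenation of segments $\pm z_j$, one for each nonzero $z_j$. By continuity, it contains a point $p_1$ with $p_2 := p_1 - p_0 \in \partial\mathcal{P}$. Being a positive combination of $p_1$ and $-p_0$, the point $p_2$ lies between them on the boundary.

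    The points $p_1, p_2$ cut the half boundary into three arcs, whose chords $p_2$, $-p_0$ and $-p_1$ all belong to $\partial\mathcal{P}$. After the two cuts there are at most $m + 2$ pieces of segments, so one arc involves a set $S$ of at most $\lfloor (m+2)/3 \rfloor = \lceil m/3 \rceil$ indices. Let $p$ be its chord and let $\xi \neq 0$ support $\mathcal{P}$ at $p$. Then $\sum_{j \in S} |\xi^\top z_j| \geq \xi^\top p = \frac{1}{2}\sum_j |\xi^\top z_j|$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BO22} J.-B. Bouvier and M. Ornik, ``Designing resilient linear driftless systems,'' arXiv:2006.13820, 2020.

\bibitem{BO23} J.-B. Bouvier and M. Ornik, ``Resilience of linear systems to partial loss of control authority,'' \emph{Automatica}, vol.~152, 2023. arXiv:2209.08034.

\bibitem{BNO} J.-B. Bouvier, S. P. Nandanoori, and M. Ornik, ``Losing control of your network? Try resilience theory,'' arXiv:2306.16588, 2023.

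\bibitem{PSL} M. Pease, R. Shostak, and L. Lamport, ``Reaching agreement in the presence of faults,'' \emph{Journal of the ACM}, vol.~27, pp.~228--234, 1980.

\bibitem{Dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{Journal of Algorithms}, vol.~3, pp.~14--30, 1982.

\bibitem{Pequito} S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, and J. Ramos, ``The robust minimal controllability problem,'' \emph{Automatica}, vol.~82, 2017. arXiv:1401.4209.

\bibitem{BJ} L. Ballotta and G. Joseph, ``Minimal actuator selection for linear time invariant systems,'' arXiv:2601.08338, 2026.

\bibitem{WSGS} X. Wang, A. Saberi, H. F. Grip, and A. A. Stoorvogel, ``Control of open-loop neutrally stable systems subject to actuator saturation and external disturbances,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~23, 2013.

\bibitem{TMI} P. Trodden, J. M. Maestre, and H. Ishii, ``On the limits of robust control under adversarial disturbances,'' arXiv:2507.03630, 2025.

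\bibitem{Tyloo} M. Tyloo, ``Assessing the impact of Byzantine attacks on coupled phase oscillators,'' arXiv:2303.16355, 2023.

\bibitem{MS} P. McMullen and G. C. Shephard, ``Diagrams for centrally symmetric polytopes,'' \emph{Mathematika}, vol.~15, pp.~123--138, 1968.

\bibitem{Sawa} J. Sawa, ``The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p = 1$,'' \emph{Studia Mathematica}, vol.~81, 1985.

\bibitem{Konig} H. K\"onig, ``On the best constants in the Khintchine inequality for Steinhaus variables,'' \emph{Israel Journal of Mathematics}, vol.~203, pp.~23--57, 2014.

\bibitem{LN} N. Linial and I. Novik, ``How neighborly can a centrally symmetric polytope be?'' \emph{Discrete \& Computational Geometry}, vol.~36, 2006. arXiv:math/0507280.

\bibitem{LCS} W. Liu, Y. Chitour, and E. Sontag, ``On finite-gain stabilizability of linear systems subject to input saturation,'' \emph{SIAM Journal on Control and Optimization}, vol.~34, pp.~1190--1219, 1996.

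\bibitem{FO} A. Fedorov and A. Ovseevich, ``Asymptotic control theory for a system of linear oscillators,'' \emph{Moscow Mathematical Journal}, vol.~16, 2016. arXiv:1308.6090.

\bibitem{DGT} W. J. Davis, D. J. H. Garling, and N. Tomczak-Jaegermann, ``The complex convexity of quasi-normed linear spaces,'' \emph{Journal of Functional Analysis}, vol.~55, pp.~110--150, 1984.

\end{thebibliography}

\end{document}
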